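# Second-Order Contingent Derivatives of Sums: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ be a mapping between Euclidean spaces with a semi-quadratic expansion in a given direction, and let $\Gamma$ be a set-valued mapping with finitely many components. Jelitte computed the second-order contingent derivative of $F+\Gamma$ under a condition that ties the second-order tangent set of each relevant component to the tangent cone of a linear image of its graph. We give a short proof of this theorem, under the same condition, directly from the definitions. Moving the linear part of $F$ into $\Gamma$ yields one exact identity, which serves for both inclusions and for all components at once. Continuity of $F$ away from the reference point and closedness of the components are not used. The formulas for indicator mappings and polyhedral mappings follow in a few lines.

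**Keywords** Second-Order Contingent Derivative · Studniarski Derivative · Sum-Rule · Partial Linearization · Second-Order Tangent Set · Generalized Equation

**Mathematics Subject Classification (2010)** 49J52 · 49J53

## 1 Introduction

Without Lipschitzian regularity, first-order derivatives may fail to describe the tangents to the solution set of a generalized equation

$$0\in F(u)+\Gamma(u). \tag{1}$$

Ngai, Tron and Tinh [6] showed that, under a square-root error bound, these tangents are the zeros of the second-order contingent derivative, a notion that goes back to Studniarski [10]. One therefore wants to express this derivative of $F+\Gamma$ through the data. Calculus rules for such derivatives appear in [1,3,4,11]. As discussed in [5], the sum-rules in [3,4,11] rest on degeneracy assumptions on the single-valued part. The main results of Jelitte [5, Theorems 1–2] replace those assumptions by a condition on tangent sets, stated as (7) below.

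The proof in [5] has several layers. The expansion of the smooth part is first recast by means of a continuous 2-homogeneous mapping, using a result from [4]. The formula is then proved for the indicator of one set, and extended to finite unions of closed sets. Finally, $F+\Gamma$ is lifted to a mapping on a product space, and a further lemma compares the derivatives before and after lifting. Along the way, the smooth part is expanded five times.

Here we prove the general theorem directly. We split $F$ into its affine part and a remainder, and attach the affine part to $\Gamma$. The remainder has derivative zero at the reference point, so it only translates the second-order contingent derivative. Thus $F$ is expanded once, and what is left concerns a linear map and some sets. The homogeneous extension, the preliminary indicator case and the lifting lemma all drop out. The complete argument consists of Lemma 1 and the proof of Theorem 1, and it uses no outside result.

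The theorem is Jelitte's, and partial linearization is a classical device of Robinson [8]. Remark 2 says which steps we share with [5]. The proof in [5] is the only one known to us. A later preprint [7] asks when the second-order contingent derivative of a sum is the sum of the derivatives. We have seen only its abstract, and make no comparison with its proofs.

Section 2 fixes the definitions. Section 3 contains the proof and two specializations. Section 4 derives the resulting description of tangents for polyhedral $\Gamma$ under a square-root error bound.

As to notation, norms are Euclidean, and $t_k\searrow0$ means that $t_k>0$ and $t_k\to0$. We write $\operatorname{gph}S$ and $\operatorname{rge}S$ for the graph and the range of a set-valued mapping $S$. Mappings $S_1,\dots,S_r$ are *components* of $S$ if $\operatorname{gph}S=\bigcup_i\operatorname{gph}S_i$. A translate of the empty set is empty.

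## 2 Preliminaries

We use the notions of [5]; see also [6,9]. It is convenient to allow the base point of a tangent set to lie outside the set.

**Definition 1** For $\Omega\subset\mathbb R^p$ and $\xi,\omega\in\mathbb R^p$, the *tangent cone* and the *second-order tangent set* are

$$T_\Omega(\xi):=\{\nu \mid \exists t_k\searrow0,\ \exists\nu^k\to\nu:\ \xi+t_k\nu^k\in\Omega\ \ \forall k\},$$

$$T^2_\Omega(\xi|\omega):=\{\nu \mid \exists t_k\searrow0,\ \exists\nu^k\to\nu:\ \xi+t_k\omega+\tfrac12t_k^2\nu^k\in\Omega\ \ \forall k\}.$$

Both sets are empty if $\xi\notin\operatorname{cl}\Omega$.

**Definition 2** For $S:\mathbb R^n\rightrightarrows\mathbb R^m$, $(u,y)\in\operatorname{gph}S$ and $w\in\mathbb R^n$, the *contingent derivative* and the *second-order contingent derivative* are

$$CS(u|y)(w):=\{x\mid (w,x)\in T_{\operatorname{gph}S}(u,y)\},$$

$$C^2S(u|y)(w):=\{x\mid \exists t_k\searrow0,\ \exists(w^k,x^k)\to(w,x):\ y+t_k^2x^k\in S(u+t_kw^k)\ \ \forall k\}.$$

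**Definition 3** A mapping $F:\mathbb R^n\to\mathbb R^m$, differentiable at $u$, has a *semi-quadratic expansion* at $u$ for $w$ if

$$EF(u;w):=\lim_{\substack{t\searrow0\\ w'\to w}}\frac{F(u+tw')-F(u)-tF'(u)w'}{\frac12t^2}$$

exists in $\mathbb R^m$.

## 3 Computation of Second-Order Contingent Derivatives

### 3.1 The General Case

Let $\Gamma:\mathbb R^n\rightrightarrows\mathbb R^m$ have components $\Gamma_1,\dots,\Gamma_r$. Let $u^*$ solve (1), and let $F:\mathbb R^n\to\mathbb R^m$ have a semi-quadratic expansion at $u^*$ for $w$. Put $y^*:=-F(u^*)$, $A:=F'(u^*)$, and

$$L(v,z):=Av+z,\qquad \omega:=(w,-Aw),\qquad \Omega_i:=\operatorname{gph}\Gamma_i-(u^*,y^*). \tag{2}$$

Note that $L\omega=0$. The following lemma contains the only expansion of $F$ that we need.

**Lemma 1** *In this setting, let $D_i$ be the set of all $d\in\mathbb R^m$ for which there are $t_k\searrow0$ and $(v^k,z^k)\in\Omega_i$ with*

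$$\frac{v^k}{t_k}\to w,\qquad \frac{L(v^k,z^k)}{t_k^2}\to d. \tag{3}$$

*Then*

$$C^2(F+\Gamma)(u^*|0)(w)=\tfrac12EF(u^*;w)+\bigcup_{i=1}^rD_i. \tag{4}$$

*Proof* The elements of $(F+\Gamma)(u^*+v)$ are the vectors $F(u^*+v)+y^*+z$ with $(v,z)\in\bigcup_i\Omega_i$, and

$$\frac{F(u^*+v)+y^*+z}{t^2}=\frac{F(u^*+v)-F(u^*)-Av}{t^2}+\frac{L(v,z)}{t^2}. \tag{5}$$

Along any sequences with $t\searrow0$ and $v/t\to w$, the first quotient on the right tends to $\frac12EF(u^*;w)$. So the left side tends to $x$ if and only if the last quotient tends to $x-\frac12EF(u^*;w)$. Since every sequence in $\bigcup_i\Omega_i$ has a subsequence in a single $\Omega_i$, this is (4). □

**Theorem 1** *In the setting of Lemma 1, put*

$$I_0:=\{i\mid\omega\in T_{\Omega_i}(0)\},\qquad Z_i:=L\Omega_i,\qquad T_i^2:=T^2_{\Omega_i}(0|\omega).$$

*Then*

$$C^2(F+\Gamma)(u^*|0)(w)\subset\tfrac12EF(u^*;w)+\bigcup_{i\in I_0}T_{Z_i}(0), \tag{6}$$

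*and equality holds if*

$$T_{Z_i}(0)=\begin{cases}LT_i^2&\text{if }T_i^2\neq\varnothing,\\ \{0\}&\text{if }T_i^2=\varnothing\end{cases}\qquad\forall i\in I_0. \tag{7}$$

*Proof* By (4), we only have to compare $D_i$ with $T_{Z_i}(0)$.

"$\subset$": Let $d\in D_i$. The second limit in (3) shows $d\in T_{Z_i}(0)$, with step sizes $t_k^2$. It also gives $(Av^k+z^k)/t_k\to0$. Hence $(v^k,z^k)/t_k\to\omega$, and $i\in I_0$.

"$\supset$": Assume (7), and let $i\in I_0$ and $d\in T_{Z_i}(0)$. We exhibit points of $\Omega_i$ that satisfy (3).

If $T_i^2\ne\varnothing$, then $2d=L\nu$ for some $\nu\in T_i^2$, because $T_{Z_i}(0)$ is a cone. The corresponding points $t_k\omega+\frac12t_k^2\nu^k\in\Omega_i$, with $\nu^k\to\nu$, satisfy (3) because $L\omega=0$.

If $T_i^2=\varnothing$, then $d=0$. Take $t_k\searrow0$ and $(v^k,z^k)\in\Omega_i$ with $(v^k,z^k)/t_k\to\omega$. The points $L(v^k,z^k)\in Z_i$ tend to $0$. They vanish for large $k$, since otherwise their normalizations would accumulate at a unit vector in $T_{Z_i}(0)=\{0\}$. So (3) holds again. □

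*Remark 1* Theorem 1 contains [5, Theorem 2] in full. The sets $Z_i$ and $T_i^2$ and the condition (7) are those of [5], written in the notation (2). If the graphs of the $\Gamma_i$ are closed, as assumed there, then $T_{\Omega_i}(0)\neq\varnothing$ forces $y^*\in\Gamma_i(u^*)$. Hence

$$I_0=\{i\mid y^*\in\Gamma_i(u^*),\ -F'(u^*)w\in C\Gamma_i(u^*|y^*)(w)\},$$

which is the index set in [5]. The remaining assumptions of that theorem are continuity of $F$, $w\neq0$, and $-F'(u^*)w\in C\Gamma(u^*|y^*)(w)$. We did not need them. If the last one fails, then both sides of (6) are empty.

*Remark 2* Suppose $y^*\in\Gamma_i(u^*)$, and consider the partial linearization

$$G_i(u):=F(u^*)+A(u-u^*)+\Gamma_i(u).$$

Then $D_i=C^2G_i(u^*|0)(w)$ and $Z_i=\operatorname{rge}G_i$. So Lemma 1 is a sum-rule of the degenerate kind considered in [3,4,11], applied to the remainder of $F$. The upper estimate (6) expresses the fact that the values of $G_i$ lie in its range.

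For a constant mapping $\Gamma$ with a closed value, an identity equivalent to (4) is noted in [5, Remark 4], in terms of a set from [2]. It is not used there to prove the theorem. The bound by $T_{Z_i}(0)$ and the two choices of points in the part "$\supset$" correspond to steps in the proof of [5, Lemma 4], and passing to one component is the idea of [5, Lemma 5]. The simplification comes from establishing (4) first, for arbitrary $\Gamma$.

The condition (7) cannot simply be omitted. The following is [5, Example 1], with the parabola regarded as a graph.

*Example 1* Let $n=m=r=1$, $F\equiv0$, $\Gamma(u):=\{u^2\}$, $u^*:=0$ and $w:=1$. Then $I_0=\{1\}$, $D_1=\{1\}$ and $T_{Z_1}(0)=\mathbb R_+$, so (6) is strict. Here $LT_1^2=\{2\}$, and (7) fails. □

### 3.2 Indicator Mappings and Polyhedral Mappings

For $X\subset\mathbb R^n$, the indicator $\Delta_X:\mathbb R^n\rightrightarrows\mathbb R^m$ has the graph $X\times\{0\}$. The next statement contains [5, Theorem 1] and, for $r=1$, [5, Lemma 4].

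**Corollary 1** *Let $X=X_1\cup\dots\cup X_r\subset\mathbb R^n$, and let $\Phi:\mathbb R^n\to\mathbb R^m$ have a semi-quadratic expansion at $u^*\in X$ for $w$. Put*

$$I_0:=\{i\mid w\in\ker\Phi'(u^*)\cap T_{X_i}(u^*)\},\qquad Z_i:=\Phi'(u^*)(X_i-u^*).$$

*Then*

$$C^2(\Phi+\Delta_X)(u^*|\Phi(u^*))(w)\subset\tfrac12E\Phi(u^*;w)+\bigcup_{i\in I_0}T_{Z_i}(0).$$

*Equality holds if*

$$T_{Z_i}(0)=\begin{cases}\Phi'(u^*)T^2_{X_i}(u^*|w)&\text{if }T^2_{X_i}(u^*|w)\ne\varnothing,\\ \{0\}&\text{if }T^2_{X_i}(u^*|w)=\varnothing\end{cases}\qquad\forall i\in I_0.$$

*Proof* Apply Theorem 1 to $F:=\Phi-\Phi(u^*)$ and $\Gamma_i:=\Delta_{X_i}$. Here $\Omega_i=(X_i-u^*)\times\{0\}$. So the two definitions of $I_0$ and $Z_i$ agree, and $T_i^2=T^2_{X_i}(u^*|w)\times\{0\}$ for $i\in I_0$. □

For polyhedral mappings we use two standard facts [9, Theorem 6.46, Exercise 6.47 and Proposition 3.55]. If a convex polyhedral set $\Omega$ contains $0$, then $T_\Omega(0)$ is a convex polyhedral cone that contains $\Omega$ and coincides with it near $0$. Linear images of convex polyhedral sets are convex polyhedral, hence closed. With these we recover [5, Corollary 2].

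**Corollary 2** *In the setting of Theorem 1, let each $\operatorname{gph}\Gamma_i$ be convex polyhedral, and put $K_i:=T_{\Omega_i}(0)$. Then (7) holds, and*

$$C^2(F+\Gamma)(u^*|0)(w)=\tfrac12EF(u^*;w)+\bigcup_{i\in I_0}LK_i=\tfrac12EF(u^*;w)+\bigcup_{i\in I_0}LT_i^2.$$

*Proof* For $i\in I_0$ we have $0\in\Omega_i$, $\omega\in K_i$, and

$$T_{Z_i}(0)\subset LK_i\subset LT_i^2\subset T_{Z_i}(0).$$

The first inclusion holds because $LK_i$ is a closed cone containing $Z_i$. For the second, let $\nu\in K_i$. Then $t\omega+\frac12t^2\nu$ lies in $K_i$, and hence in $\Omega_i$ for small $t>0$, so $\nu\in T_i^2$. The third follows from $L(t_k\omega+\frac12t_k^2\nu^k)=\frac12t_k^2L\nu^k$. As $0\in K_i\subset T_i^2$, this proves (7), and Theorem 1 applies. □

## 4 Application: Tangents under a Square-Root Error Bound

Let $\mathrm{SOL}$ denote the solution set of (1). We recover the description of its tangents in [5, Theorem 6]. The first step of the proof is due to [6, Proposition 34], and is included for completeness.

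**Theorem 2** *Let $\Gamma$ have components $\Gamma_1,\dots,\Gamma_r$ with convex polyhedral graphs. Let $F$ have a semi-quadratic expansion at $u^*\in\mathrm{SOL}$ for $w$, and put $y^*:=-F(u^*)$. Suppose that, for some $c>0$ and all $u$ near $u^*$,*

$$\operatorname{dist}[u,\mathrm{SOL}]\le c\sqrt{\operatorname{dist}[0,F(u)+\Gamma(u)]}. \tag{8}$$

*Then $w\in T_{\mathrm{SOL}}(u^*)$ if and only if there are an index $i$ with $y^*\in\Gamma_i(u^*)$ and a vector $\mu\in\mathbb R^n$ such that*

$$0\in F'(u^*)w+C\Gamma_i(u^*|y^*)(w),\qquad 0\in EF(u^*;w)+F'(u^*)\mu+C\Gamma_i(u^*|y^*)(\mu).$$

*Proof* If $w\in T_{\mathrm{SOL}}(u^*)$, then $0\in C^2(F+\Gamma)(u^*|0)(w)$ by the definitions. Conversely, the latter inclusion provides $t_k\searrow0$ and $w^k\to w$ with

$$\operatorname{dist}[0,(F+\Gamma)(u^*+t_kw^k)]=o(t_k^2).$$

By (8), $\operatorname{dist}[u^*+t_kw^k,\mathrm{SOL}]=o(t_k)$, so $w\in T_{\mathrm{SOL}}(u^*)$.

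By Corollary 2, and since $LK_i$ is a cone, $0\in C^2(F+\Gamma)(u^*|0)(w)$ means that $-EF(u^*;w)\in LK_i$ for some $i\in I_0$. As $K_i$ is the graph of $C\Gamma_i(u^*|y^*)$, this is the stated condition. □

*Remark 3* The sufficient conditions for (8) in [5, Section 4] are independent of the sum-rule proved here, and we do not revisit them.

## Conclusion

For a mapping $F$ with a semi-quadratic expansion, the identity (5) separates the second-order term of $F$ from the partial linearization of $F+\Gamma$. After this separation, the upper estimate in Jelitte's formula is immediate, and each of the two alternatives in (7) supplies the points needed for equality. The indicator case, from which the original proof starts, becomes a corollary.
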